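# A Sharp Damping Threshold for Straight-Through Training of Quantized and Sparse Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Straight-through training evaluates the gradient at quantized or pruned weights and applies it to latent weights. The weights tend to oscillate, and a widely used remedy is a damping term that pulls the latent weights toward their compressed image. Whether this remedy makes training converge has been open: existing guarantees either contain an error floor or assume a Lipschitz compression map. We show that the worst-case answer changes exactly when the damping exceeds the smoothness constant of the loss. Above this threshold, one sample per step gives the optimal $O(\epsilon^{-4})$ rate, without a floor, for the proximal map of any lower semi-continuous regularizer. For finite codebooks, the quantized weights almost surely change only finitely many times. At or below the threshold, they can oscillate forever. The results hold for adaptive preconditioners when compression is done in the metric of the preconditioner, as in the ProxGen framework of Yun, Lozano and Yang. With mismatched metrics, they can fail for arbitrarily strong damping.

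## 1 Introduction

Training a quantized or sparse network is an instance of the problem

$$\min_{x\in\mathbb R^d}\ F(x):=f(x)+\mathcal R(x), \tag{1}$$

where $f$ is the expected loss and $\mathcal R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ encodes the compressed format. For example, $\mathcal R$ may be the indicator of a grid, the indicator of the $N{:}M$-sparse vectors, or an $\ell_q$ penalty.

The usual approach is the straight-through estimator (STE) [1, 2]. It stores latent weights $z_t$, compresses them with a discontinuous map $\mathcal Q$, and computes a stochastic gradient $g_t$ at the compressed point:

$$x_t=\mathcal Q(z_t),\qquad z_{t+1}=z_t-\alpha_t\big(g_t+\lambda(z_t-x_t)\big). \tag{2}$$

In the *undamped* case $\lambda=0$, this iteration need not have a fixed point [3]. Its general convergence bounds contain a term, determined by the compression error, that does not vanish [4, 5]. It has been interpreted as dual averaging [6], and exact convergence is known for a variant with a convex loss and a convex regularizer [7]. The recent study [8] relates the stopping of undamped training to the vanishing of the error signal.

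The *damped* case $\lambda>0$ has been proposed several times as a cure for oscillations. It appears as SR-STE [9] and masked decay [10] for $N{:}M$ sparsity, and as oscillation dampening [11] and CAGE [12] for quantization. Its theory does not reach the maps for which it was designed. The theorem for CAGE assumes that $\mathcal Q$ is Lipschitz and that the gradient is unbiased at the latent point $z_t$. Qiu, Jiang and Milzarek [13] analyze (2) under the name Norm-SGD, but for convex $\mathcal R$, where $\mathcal Q$ is nonexpansive. Under hard rounding, an arbitrarily small change in $z_t$ can move $x_t$ by a whole grid step, so neither argument applies.

Discontinuous proximal maps are handled by a different line of work, which uses no latent weights [14, 15]. In ProxGen, Yun, Lozano and Yang [15] minimize a preconditioned quadratic model plus $\mathcal R$ *exactly*, so that the proximal map and the gradient step share one metric. Global optimality in this subproblem then replaces convexity of $\mathcal R$. Their bounds require mini-batches that grow with the horizon.

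**Table 1.** Guarantees for problem (1).

| Analysis | Latent weights | Discontinuous $\mathcal Q$ | Single sample | No error floor | Rounding provably freezes |
|---|---|---|---|---|---|
| Undamped STE [4, 5] | ✓ | ✓ | ✓ | | |
| PARQ [7], CAGE [12], Norm-SGD [13] | ✓ | | ✓ | ✓ | |
| Mini-batch proximal methods [14, 15] | | ✓ | | ✓ | |
| **This work** | ✓ | ✓ | ✓ | ✓ | ✓ |

In this paper, we observe that the latent weights in (2) encode a running average of ProxGen models. This lets us bring the exact-subproblem argument to straight-through training. Our contributions are the following.

- We prove that damping above the smoothness constant gives the optimal stochastic rate for every lower semi-continuous $\mathcal R$. The preconditioner may depend on the current sample (Theorem 1).
- We prove that oscillations die out almost surely for codebooks, sparsity masks and $\ell_q$ penalties. We assume neither bounded iterates, nor a noise density, nor the absence of ties (Theorem 2).
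- We show that the threshold is exact and that the matching of metrics cannot be dropped (Theorem 3). For quadratic losses, we also identify what the method computes below the threshold (Theorem 4).

## 2 A Unified Framework for Damped Straight-Through Methods

For $A\succ0$, write $\|x\|_A^2=x^{\mathsf T}Ax$ and

$$\operatorname{prox}^A_{\mathcal R}(z)=\operatorname*{argmin}_x\big\{\mathcal R(x)+\tfrac12\|x-z\|_A^2\big\}.$$

> **Algorithm 1: Damped straight-through training**
>
> **Input:** $z_0\in\mathbb R^d$, $A_0\succ0$, and deterministic step sizes $\eta_t\in(0,1]$.
>
> **For** $t=0,1,\dots$:
> 1. Choose $x_t\in\operatorname{prox}^{A_t}_{\mathcal R}(z_t)$, with any measurable tie-breaking rule.
> 2. Draw a stochastic gradient $g_t$ at $x_t$.
> 3. Choose a damping matrix $B_t\succ0$, possibly using $g_t$.
> 4. Set $A_{t+1}=(1-\eta_t)A_t+\eta_tB_t$.
> 5. Set $z_{t+1}=z_t-\eta_tA_{t+1}^{-1}\big(g_t+B_t(z_t-x_t)\big)$.

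**Existing Examples.** With $A_0=B_t=\lambda I$, Algorithm 1 is exactly (2) with $\alpha_t=\eta_t/\lambda$.

- For the $N{:}M$ constraint, $z_t-x_t$ is the pruned part of $z_t$, and the update is SR-STE [9].
- For a fixed grid, it is the plain SGD form of oscillation dampening [11], without clipping, and of CAGE [12] with its straight-through gradient.
- For convex $\mathcal R$, it is Norm-SGD [13].

**Novel Examples.** The choice $B_t=\lambda I+\operatorname{diag}(\sqrt{V_t})$, where $V_t$ is a moving average of squared gradients, gives an RMSprop version. Block and full matrices are also allowed.

**Relationship with ProxGen [15].** Without momentum, ProxGen minimizes $Q_t+\mathcal R$ for a model of the form

$$Q_t(x)=f(x_t)+\langle g_t,x-x_t\rangle+\tfrac12\|x-x_t\|^2_{B_t}.$$

Put $\phi_t(x)=\frac12\|x-z_t\|_{A_t}^2$. Steps 4 and 5 say that

$$\phi_{t+1}=(1-\eta_t)\phi_t+\eta_tQ_t+\text{constant}, \tag{3}$$

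because both sides have Hessian $A_{t+1}$ and the same gradient at $z_t$. Thus Step 1 solves an averaged ProxGen subproblem exactly.

Quantization in a curvature metric also appears in loss-aware binarization [16]. Averaging of models is the principle of stochastic majorization-minimization [17, 18], where convexity is used to make successive minimizers close. That stability is unavailable here.

### 2.1 Examples of Proximal Mappings

Let $A=\operatorname{diag}(a_1,\dots,a_d)$.

- **Scalar codebooks.** The problem separates over coordinates, and the map is ordinary nearest-level rounding.
- **$N{:}M$ and top-$k$ sparsity.** Dropping coordinate $i$ costs $\frac12a_iz_i^2$, so the map keeps the entries with the largest $a_iz_i^2$. For $A=\lambda I$, this is magnitude pruning.
- **$\ell_q$ penalties.** For $\mathcal R=c\|\cdot\|_0$, the map keeps $z_i$ when $a_iz_i^2>2c$. Closed forms for $q=\frac12$ and $q=\frac23$ are given in [15].

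## 3 Convergence Analysis

Every point of a grid is Fréchet stationary, so we need a stronger criterion. We use a preconditioned form of $L$-stationarity [19].

**Definition 1.** A point $x$ is *$A$-stationary with residual $v$* if

$$x\in\operatorname{prox}^A_{\mathcal R}\big(x-A^{-1}(\nabla f(x)-v)\big).$$

The residual is then a Fréchet subgradient of $F$ at $x$. The criterion remains informative on a grid. If the spacing is $s$ and $A=\lambda I$, it gives $|\partial_if(x)-v_i|\le\lambda s/2$ whenever $x_i$ is an interior level.

By Step 1, each iterate $x_t$ is $A_t$-stationary with residual

$$v_t:=\nabla f(x_t)+A_t(z_t-x_t).$$

Let $\mathcal F_t$ be the history up to and including the choice of $x_t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\xi_t=g_t-\nabla f(x_t)$, and take $z_0,A_0,x_0$ deterministic. Fix a matrix $S\succ0$; the usual $L$-smooth setting is $S=LI$. We assume:

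- **(C-1)** (Smoothness) $\|\nabla f(x)-\nabla f(y)\|_{S^{-1}}\le\|x-y\|_S$ for all $x,y$. Moreover, $\mathcal R$ is proper and lower semi-continuous, and $\inf F>-\infty$.
- **(C-2)** (Noise) $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|^2_{S^{-1}}\le\sigma^2$.
- **(C-3)** (Damping above the threshold) $A_0\succeq(1+\mu)S$ and $B_t\succeq(1+\mu)S$ for some $\mu>0$.

For iteration (2) with $S=LI$, condition (C-3) says $\lambda>L$. Define

$$\Delta=F(x_0)-\inf F+\frac{\|v_0\|^2_{S^{-1}}}{2\mu}.$$

**Theorem 1.** *Assume (C-1)–(C-3) and $\eta_t=\eta$. Let $a$ be uniform on $\{0,\dots,T-1\}$ and independent of the run. Then*

$$\mathbb E\|v_a\|^2_{A_a^{-1}}\le\frac{4\Delta}{\eta T}+\frac{2\eta\sigma^2}{\mu},\qquad \mathbb E\|x_{a+1}-x_a\|_S^2\le\frac{8\Delta}{\mu\eta T}+\frac{10\eta\sigma^2}{\mu^2}.$$

On a grid, the second inequality bounds the expected number of weights that flip in one step.

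**Corollary 1 (Scalar damping).** *Assume (C-1) with $S=LI$, and unbiased noise with $\mathbb E_t\|\xi_t\|^2\le\varsigma^2$. Run (2) with $\lambda=2L$ and $\alpha_t=\eta/\lambda$, where $\eta=\min\{1,\sqrt{2L\Delta/(\varsigma^2T)}\}$. Then*

$$\mathbb E\|v_a\|^2\le\frac{8L\Delta}{T}+12\,\varsigma\sqrt{\frac{L\Delta}{T}}.$$

*Hence $O(L\Delta\epsilon^{-2}+L\Delta\varsigma^2\epsilon^{-4})$ samples suffice for $\mathbb E\|v_a\|\le\epsilon$.*

A vanishing flip rate still permits infinitely many flips. To exclude them, we add two conditions.

- **(C-4)** (Finitely many pieces) $\mathcal R=\min_{k\le J}\mathcal R_k$, where each $\mathcal R_k$ is proper and lower semi-continuous, and $\mathcal R_k+\frac14\|\cdot\|^2_{A_t}$ is convex for all $t$.
- **(C-5)** (Schedule) The $\eta_t$ are non-increasing, $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Moreover, $A_0,B_t\preceq\Lambda S$ for a constant $\Lambda$.

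Appendix A verifies (C-4) for finite codebooks, sparsity masks and $\ell_0$, and treats $\ell_q$ under constant diagonal damping.

**Theorem 2.** *Under (C-1)–(C-5), the following hold almost surely.*

1. *$v_t\to0$, $x_{t+1}-x_t\to0$, and $F(x_t)$ converges.*
2. *If $\operatorname{dom}\mathcal R$ is finite, then $x_t$ is eventually constant.*
3. *If $A_0=B_t=B$ for all $t$, then every accumulation point of $(x_t)$ is $B$-stationary with residual $0$.*

**Remarks.**

- (On optimality) For $\mathcal R=0$, Corollary 1 concerns SGD, with $v_t=\nabla f(x_t)$ and $\Delta\le2(f(x_0)-\inf f)$. In high dimension, every algorithm then needs $\Omega(L\Delta\varsigma^2\epsilon^{-4})$ samples in the worst case [20].
- (On error floors) Since $\|\nabla f(x_t)\|\le\|v_t\|+\lambda\|z_t-x_t\|$, Corollary 1 also gives a gradient bound with a compression-error term, of the type in [5]. The gradient itself generally cannot vanish on a grid, whereas $v_t$ does.
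- (On masks) By Theorem 2, weights enter or leave the support only with vanishing magnitude. For $\ell_q$ penalties with $0\le q<1$ and constant diagonal damping, nonzero outputs are bounded away from zero, so the support freezes.
- (On ReLU networks) With a finite codebook, the algorithm sees only the mean gradients at the codewords. Any finite list of values and gradients has a smooth compactly supported interpolant. Our results therefore apply to non-smooth networks and surrogate gradients, with $S$ taken from any such interpolant.
- (On the proofs) Our potential is the forward-backward envelope [21], a form of Toland's dual [22], evaluated at a point that the algorithm never computes. This envelope was used in [23] for incremental methods that store one vector per data point. The escape argument for Theorem 2 is in the spirit of [24], but requires no lower bound on the noise.

## 4 Sharpness of the Conditions

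**Theorem 3.**

1. *(The threshold is exact.) For every $\lambda\in(0,1]$, there is an instance with codebook $\{-1,1\}$ and $A_0=B_t=\lambda S$, satisfying every condition except (C-3), on which $x_t$ almost surely flips infinitely often. If $\lambda<1$, then also $|v_t|\ge1-\lambda$ for all $t$.*
2. *(The metrics must match.) For every $\lambda>1$, there is a noiseless, strongly convex quadratic instance with $1{:}2$ sparsity, diagonal $S$ and $A_0=B_t=\lambda S$ that satisfies (C-1)–(C-4) and has the following property. If Step 1 is replaced by magnitude pruning and $\sum\eta_t=\infty$, then the mask changes infinitely often and $\inf_t\|v_t\|>0$.*

Part 2 concerns the mismatch that [15] identified in ProxQuant. In straight-through training, it can remove every fixed point.

**Below the Threshold.** Damping used in practice is often smaller than $L$. For quadratic losses, such as layer-wise reconstruction errors, the average of the oscillating weights still solves a definite problem. Define

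$$\mathcal R_\lambda(y)=\inf\big\{\mathbb E\big[\mathcal R(X)+\tfrac\lambda2\|X-y\|^2\big]:\ X\text{ finitely supported},\ \mathbb EX=y\big\}.$$

For a grid, this is $\lambda/2$ times the variance of stochastic rounding, a quantity also used in [25]. Let

$$\operatorname{gap}(y)=\mathcal R_\lambda(y)-\min_x\big\{\mathcal R(x)+\langle\nabla f(y),x-y\rangle+\tfrac\lambda2\|x-y\|^2\big\}.$$

The function $\mathcal R_\lambda+\frac\lambda2\|\cdot\|^2$ is the convex hull of $\mathcal R+\frac\lambda2\|\cdot\|^2$. Replacing $\mathcal R$ by $\mathcal R_\lambda$ in the braces therefore leaves the minimum unchanged and makes the problem convex. Hence the gap is non-negative, and it vanishes exactly at the stationary points of $f+\mathcal R_\lambda$.

**Theorem 4.** *Let $f$ be an $L$-smooth quadratic, and let $\mathcal R$ be proper and lower semi-continuous, with compact domain of diameter $D$. Assume unbiased noise with $\mathbb E_t\|\xi_t\|^2\le\varsigma^2$. Take $\eta_t=\eta$ and $A_0=B_t=\lambda I$ for any $\lambda>0$. Put $\bar x_0=x_0$ and $\bar x_{t+1}=(1-\eta)\bar x_t+\eta x_t$. Then, with $a$ as in Theorem 1,*

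$$\mathbb E\operatorname{gap}(\bar x_a)\le\frac{F(x_0)-\inf(f+\mathcal R_\lambda)+D\|v_0\|}{\eta T}+D\varsigma\sqrt\eta+\frac{\eta LD^2}{2}.$$

*For $\eta=T^{-2/3}$, this is $O(T^{-1/3})$.*

## 5 Conclusion

Damped straight-through training minimizes a running average of preconditioned proximal models. This explains when it converges with a hard quantizer: the guarantees hold above the smoothness constant, and the quantized weights need not freeze at or below it. Our analysis does not cover gradient momentum or learned quantization scales. Theorem 2 does not cover rank constraints, and weak damping with non-quadratic losses remains open.

## Broader Impact

This work is theoretical and reports no experiments. It suggests that preconditioned sparse training should rank weights in the metric of the preconditioner. The guarantees concern stationarity, and strong damping may freeze a network at a poor solution.

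# Supplementary Materials

## A Examples Satisfying Condition (C-4)

**Codebooks, masks and $\ell_0$.** If $\operatorname{dom}\mathcal R$ is finite, restrict $\mathcal R$ to each point. For $N{:}M$ or top-$k$ sparsity, take the indicators of the admissible coordinate subspaces. For $c\|\cdot\|_0$, take the indicator of each coordinate subspace plus $c$ times its dimension. All these pieces are convex.

**$\ell_q$ with $0<q<1$.** Let $\mathcal R(x)=c\sum_i|x_i|^q$ and $A_t=\operatorname{diag}(a_i)$ for all $t$. Suppose that $x>0$ minimizes $\frac{a_i}2(x-z)^2+c|x|^q$. Stationarity gives $a_iz=a_ix+cqx^{q-1}$, and comparison with $0$ then gives

$$x^{2-q}\ge 2c(1-q)/a_i.$$

On this half-line, $(cx^q)''\ge-qa_i/2$, so $cx^q+\frac{a_i}{4}x^2$ is convex. The case $x<0$ is symmetric. Restricting each coordinate to $\{0\}$ and these two half-lines leaves the iterates unchanged, and the restricted regularizer satisfies (C-4) with $3^d$ pieces.

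## B Proof of Theorem 1

The substitutions $x\mapsto S^{1/2}x$, $g\mapsto S^{-1/2}g$ and $A\mapsto S^{-1/2}AS^{-1/2}$, with the same rules for $z$ and $B$, map Algorithm 1 to itself. In Appendices B and C we may therefore take $S=I$.

By induction, $A_t\succeq(1+\mu)I$. Define

$$h_t=\phi_t-f-\min(\phi_t-f).$$

By (C-1), for all $x,y$,

$$\tfrac\mu2\|y-x\|^2\le h_t(y)-h_t(x)-\langle\nabla h_t(x),y-x\rangle\le\tfrac12\|y-x\|^2_{A_t+I}. \tag{4}$$

Thus $h_t$ is strongly convex, with minimum $0$ at a unique $\mathcal F_t$-measurable point $u_t$. Put $r_t=\|x_t-u_t\|$.

The function $F+h_t$ is lower semi-continuous and coercive, and it differs from $\phi_t+\mathcal R$ by a constant. Hence Step 1 is well defined, and

$$\Psi_t:=\min(F+h_t)=F(x_t)+h_t(x_t).$$

Note that $\nabla h_t(x_t)=-v_t$. We have

$$\tfrac\mu2r_t^2\le h_t(x_t),\qquad \tfrac14\|v_t\|^2_{A_t^{-1}}\le h_t(x_t)\le\tfrac1{2\mu}\|v_t\|^2. \tag{5}$$

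The first and last inequalities follow from strong convexity. For the middle one, apply (4) with $x=x_t$ and $y=x_t+\frac12A_t^{-1}v_t$, using $h_t(y)\ge0$ and $A_t+I\preceq2A_t$. In particular, $\Psi_0-\inf F\le\Delta$.

Let $p_t=Q_t-f$. By (C-1) and (C-3),

$$p_t(x_t)=0,\qquad p_t(x)\ge\langle\xi_t,x-x_t\rangle+\tfrac\mu2\|x-x_t\|^2. \tag{6}$$

This lower bound does not involve $B_t$, which is why $B_t$ may depend on the current sample. Identity (3) becomes

$$h_{t+1}=(1-\eta_t)h_t+\eta_tp_t-\kappa_t,\qquad \kappa_t=\min\big[(1-\eta_t)h_t+\eta_tp_t\big]. \tag{7}$$

**Lemma 1.** *We have $\mathbb E_t[-\kappa_t]\le\eta_t^2\sigma^2/(2\mu)$ and*

$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\eta_th_t(x_t)+\frac{\eta_t^2\sigma^2}{2\mu}.$$

*Proof.* Write $\eta=\eta_t$ and $w=(1-\eta)u_t+\eta x_t$. By (4) and (6), for every $x$,

$$
\begin{aligned}
(1-\eta)h_t(x)+\eta p_t(x)
&\ge\tfrac\mu2\big[(1-\eta)\|x-u_t\|^2+\eta\|x-x_t\|^2\big]+\eta\langle\xi_t,x-x_t\rangle\\
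&\ge\tfrac\mu2\|x-w\|^2+\eta\langle\xi_t,x-w\rangle+\eta(1-\eta)\langle\xi_t,u_t-x_t\rangle\\
&\ge-\frac{\eta^2\|\xi_t\|^2}{2\mu}+\eta(1-\eta)\langle\xi_t,u_t-x_t\rangle.
\end{aligned}
$$

Since $u_t-x_t$ is $\mathcal F_t$-measurable, the first claim follows. For the second, global optimality of $x_{t+1}$ and (7) give

$$\Psi_{t+1}\le F(x_t)+h_{t+1}(x_t)=\Psi_t-\eta h_t(x_t)-\kappa_t.$$

The expectations of $\Psi_t$ and $r_t^2$ are finite by induction, because $\Psi_t-\inf F\ge\frac\mu2r_t^2$. ∎

For constant $\eta$, summing Lemma 1 gives

$$\sum_{t<n}\mathbb E\,h_t(x_t)\le\frac\Delta\eta+\frac{n\eta\sigma^2}{2\mu}. \tag{8}$$

With $n=T$ and (5), this proves the first inequality of Theorem 1.

For the second, (4) gives

$$\tfrac\mu4\|x_{t+1}-x_t\|^2\le h_{t+1}(x_t)+h_{t+1}(x_{t+1}).$$

By (7) and Lemma 1, $\mathbb E\,h_{t+1}(x_t)\le\mathbb E\,h_t(x_t)+\eta^2\sigma^2/(2\mu)$. Using (8) with $n=T+1\le2T$, we obtain

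$$\sum_{t<T}\mathbb E\|x_{t+1}-x_t\|^2\le\frac4\mu\Big(\frac{2\Delta}\eta+\frac{2T\eta\sigma^2}\mu+\frac{T\eta^2\sigma^2}{2\mu}\Big).$$

Since $\eta\le1$, the claim follows. ∎

**Proof of Corollary 1.** Apply Theorem 1 with $S=LI$, $\mu=1$ and $\sigma^2=\varsigma^2/L$. This gives $\mathbb E\|v_a\|^2\le8L\Delta/(\eta T)+4\eta\varsigma^2$. Substitute the value of $\eta$ and use $8\sqrt2<12$. ∎

## C Proof of Theorem 2

We use two classical results.

- **Robbins–Siegmund [26].** Let $X_t,Y_t\ge0$ be adapted, with $\mathbb E_tX_{t+1}\le X_t-Y_t+c_t$ for summable constants $c_t\ge0$. Then, almost surely, $X_t$ converges and $\sum Y_t<\infty$.
- **Dubins–Savage [27].** Let $Z_n$ be a square-integrable martingale started at $0$, and let $V_n$ be the sum of the conditional variances of its first $n$ increments. For $b_1,b_2>0$,
$$\mathbb P(\exists n:\ Z_n\ge b_1+b_2V_n)\le\frac1{1+b_1b_2}.$$

The main task is to show that $r_t\to0$. The idea is that a minimizer far from $u_t$ reinforces itself. With probability bounded away from zero, it starts an excursion that adds a fixed amount to $\sum\eta_tr_t^2$.

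By Lemma 1, (5) and [26], almost surely $\Psi_t$ converges and $\sum\eta_tr_t^2<\infty$. The martingale $\sum\eta_t\xi_t$ is bounded in $L^2$, so it also converges almost surely. Let $\Omega_0$ be the event on which these three properties hold.

Assume $\sigma>0$ without loss of generality, and put $K=\Lambda+1$ and $\tau=1/(4\Lambda)$. Consider only times $t$ with $\eta_t\le\tau/2$. Let $n_t$ be the largest $n$ with $\sum_{i=t}^{n-1}\eta_i\le\tau$. Then $\sum_{i=t}^{n_t-1}\eta_i\ge\tau/2$. We call $[t,n_t]$ the *window* of $t$.

**Step 1: The center $u_t$ moves slowly.** Fix $t$. Put $d_n=\nabla h_n(u_t)$ and $e_t=\max_{t\le n\le n_t}\|d_n\|$. Then $d_t=0$, and strong convexity gives

$$\|u_n-u_t\|\le\|d_n\|/\mu. \tag{9}$$

By (7), $d_{n+1}=(1-\eta_n)d_n+\eta_n\nabla p_n(u_t)$, where

$$\|\nabla p_n(u_t)-\xi_n\|\le K\|u_t-x_n\|\le K\big(r_n+\|d_n\|/\mu\big).$$

The discrete Grönwall inequality and Cauchy–Schwarz yield

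$$e_t\le e^{(1+K/\mu)\tau}\bigg(\sup_{n>t}\Big\|\sum_{i=t}^{n-1}\eta_i\xi_i\Big\|+K\Big(\tau\sum_{i\ge t}\eta_ir_i^2\Big)^{1/2}\bigg).$$

Hence $e_t\to0$ on $\Omega_0$.

**Step 2: The candidate minimizers separate into two scales.** By (C-4), $\phi_n+\mathcal R_k$ is $\frac12$-strongly convex. Let $y_n^k$ be its minimizer. The point $x_n$ equals $y_n^k$ for any $k$ with $\mathcal R(x_n)=\mathcal R_k(x_n)$. Put $\rho_k=\|y_t^k-u_t\|$.

The vector

$$\nabla(\phi_n-\phi_t)(y_t^k)=d_n+(A_n-A_t)(y_t^k-u_t)$$

is a subgradient of $\phi_n+\mathcal R_k$ at $y_t^k$. In the window, $\|A_n-A_t\|\le\Lambda\tau=\frac14$. Strong convexity therefore gives

$$\|y_n^k-y_t^k\|\le2e_t+\rho_k/2. \tag{10}$$

Fix $\epsilon\in(0,1]$ and define

$$\gamma_0=\epsilon,\qquad\gamma_{j+1}=\frac{\mu\gamma_j^2}{128(K+\sigma)}\le\frac{\gamma_j}{128}.$$

Among the $J+1$ disjoint intervals $(\gamma_{j+1},\gamma_j)$ with $0\le j\le J$, one contains none of $\rho_1,\dots,\rho_J$. Call the first such interval $(\delta,\gamma)$. It is $\mathcal F_t$-measurable.

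On $\Omega_0$, all large $t$ satisfy

$$(2+1/\mu)e_t\le\gamma_{J+1}/2. \tag{11}$$

Under (11), inequalities (9) and (10) give the following for all $n,i$ in the window:

- If $\rho_k\le\delta$, then $\|y_n^k-u_i\|\le\frac32\delta+\frac12\delta=2\delta$.
- If $\rho_k\ge\gamma$, then $\|y_n^k-u_i\|\ge\frac12\gamma-\frac12\delta\ge\gamma/4$.

Consequently, for $n$ in the window,

$$r_n<\gamma/4\quad\Longrightarrow\quad\|x_n-u_i\|\le2\delta\ \text{ for every }i\text{ in the window}. \tag{12}$$

**Step 3: A return to the center requires adverse noise.** For $i\ge t$, define

$$\pi_i=\prod_{l=t}^{i-1}(1-\eta_l),\qquad\omega_i=\frac{\eta_i}{\pi_{i+1}},$$

$$\zeta_i=\langle\xi_i,x_i-u_i\rangle+2\delta\,\mathbf 1\{r_i\ge\gamma/4\}\big(\|\xi_i\|-\mathbb E_i\|\xi_i\|\big).$$

For $t\le i<n_t$, we have $\pi_{i+1}\ge1-\tau\ge\frac12$, so $\eta_i\le\omega_i\le2\eta_t$. Also $\mathbb E_i\zeta_i=0$, and $2\delta\le\gamma/4$ implies $\mathbb E_i\zeta_i^2\le4\sigma^2r_i^2$.

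Suppose that (11) holds, that $r_t\ge\epsilon$, and that there is a first $n\in(t,n_t]$ with $r_n<\gamma/4$. We claim that

$$\sum_{i=t}^{n-1}\omega_i\zeta_i\ge\frac\mu4\sum_{i=t}^{n-1}\omega_ir_i^2. \tag{13}$$

The argument is pathwise. Put $x=x_n$ and $M_i=F(x)+h_i(x)-\Psi_i$. Then $M_i\ge0$ and $M_n=0$. From $\Psi_{i+1}\le F(x_i)+h_{i+1}(x_i)$ and (7),

$$M_{i+1}\ge(1-\eta_i)M_i+\eta_i\big[F(x)-F(x_i)+p_i(x)\big]. \tag{14}$$

Let $t\le i<n$. Using $M_i\ge0$, (4), (6) and (12), we get

$$F(x)-F(x_i)\ge h_i(x_i)-h_i(x)\ge\tfrac\mu2r_i^2-2K\delta^2,$$

$$p_i(x)\ge-\langle\xi_i,x_i-u_i\rangle-2\delta\|\xi_i\|\ge-\zeta_i-2\delta\sigma.$$

The last inequality uses $r_i\ge\gamma/4$. By the choice of scales,

$$2K\delta^2+2\delta\sigma\le2(K+\sigma)\delta=\frac{\mu\gamma^2}{64}\le\frac\mu4r_i^2.$$

So the bracket in (14) is at least $\frac\mu4r_i^2-\zeta_i$. Divide (14) by $\pi_{i+1}$ and sum over $t\le i<n$. Since $M_t\ge0$ and $M_n=0$, this gives (13).

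**Step 4: Adverse noise is avoided with positive probability.** Let $G_t$ be the event that $r_t\ge\epsilon$ and (13) fails for every $n\in(t,n_t]$.

On $\{r_t\ge\epsilon\}$, the right side of (13) is at least

$$\frac{\mu\eta_t\epsilon^2}{8}+\frac{\mu}{64\eta_t\sigma^2}\sum_{i=t}^{n-1}\omega_i^2\,\mathbb E_i\zeta_i^2.$$

Here we split that side into halves, kept only the first summand of one half, and used $\omega_i^2\mathbb E_i\zeta_i^2\le8\eta_t\sigma^2\omega_ir_i^2$ in the other. The product of the two coefficients is $b=\mu^2\epsilon^2/(512\sigma^2)$, which does not depend on $t$. Applying [27] conditionally on $\mathcal F_t$ gives

$$\mathbb P(G_t\mid\mathcal F_t)\ge\frac b{1+b}\,\mathbf 1\{r_t\ge\epsilon\}. \tag{15}$$

**Step 5: Conclusion.** If $G_t$ and (11) hold, Step 3 shows that $r_n\ge\gamma/4\ge\gamma_J/4$ throughout the window. Then

$$\sum_{i\ge t}\eta_ir_i^2\ge\tau\gamma_J^2/32.$$

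On $\Omega_0$ this is false for all large $t$. Hence, almost surely, only finitely many $G_t$ occur.

For each fixed $s$, Lévy's zero-one law gives

$$\limsup_t\mathbb P(G_t\mid\mathcal F_t)\le\lim_t\mathbb P\Big(\bigcup_{j\ge s}G_j\,\Big|\,\mathcal F_t\Big)=\mathbf 1_{\bigcup_{j\ge s}G_j}.$$

Letting $s\to\infty$ shows that $\mathbb P(G_t\mid\mathcal F_t)\to0$ almost surely. By (15), $r_t\ge\epsilon$ holds only finitely often. Taking $\epsilon=1,\frac12,\frac13,\dots$ proves that $r_t\to0$ almost surely.

Now $\|v_t\|\le Kr_t\to0$ and $\|x_{t+1}-x_t\|\le r_t+r_{t+1}+e_t/\mu\to0$. Also $h_t(x_t)\le Kr_t^2/2\to0$, so $F(x_t)=\Psi_t-h_t(x_t)$ converges. This proves part 1. Part 2 follows because the points of a finite set are uniformly separated.

For part 3, suppose that $x_t\to x$ along a subsequence. Along it,

$$z_t=x_t-B^{-1}(\nabla f(x_t)-v_t)\to x-B^{-1}\nabla f(x).$$

For every $y$, pass to the lower limit in

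$$\mathcal R(x_t)+\tfrac12\|x_t-z_t\|_B^2\le\mathcal R(y)+\tfrac12\|y-z_t\|_B^2.$$

Lower semi-continuity of $\mathcal R$ gives the claim. ∎

## D Proofs of Theorems 3 and 4

**Proof of Theorem 3, part 1.** Take $f(x)=x^2/2$, $S=1$ and $\eta_t=1/(t+2)$. Let $\mathcal R$ be the indicator of $\{-1,1\}$, and let the $\xi_t$ be independent uniform signs. The variable $W_t=\lambda(t+1)z_t$ satisfies

$$W_{t+1}=W_t-(1-\lambda)x_t-\xi_t,\qquad x_tW_t\ge0.$$

If $x_t=1$ for all $t\ge s$, then $0\le W_n\le W_s-\sum_{i=s}^{n-1}\xi_i$ for all $n>s$. This has probability zero, since a simple random walk is almost surely unbounded above. The case $x_t=-1$ is symmetric.

Finally, $v_t=(1-\lambda)x_t+\lambda z_t$ and $x_tz_t\ge0$, so $|v_t|\ge1-\lambda$. ∎

**Proof of Theorem 3, part 2.** Let $\beta=8\lambda$ and $S=\operatorname{diag}(\beta^2,1)$. Let $\mathcal R$ be the indicator of $\{x_1x_2=0\}$, and take

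$$f(x)=\tfrac14\big[\beta^2(x_1-1)^2+\beta x_1x_2+x_2^2\big].$$

The matrix $S^{-1/2}\nabla^2f\,S^{-1/2}$ has eigenvalues $\frac14$ and $\frac34$, so (C-1)–(C-4) hold with $\mu=\lambda-1$.

We drop the time index and use subscripts for coordinates. The update is $z\leftarrow z-\eta w$, where $w=(\lambda S)^{-1}v$.

If magnitude pruning keeps the first coordinate, then $|z_2|\le|z_1|$ and

$$w=\Big(\frac{z_1-1}{2\lambda},\ z_2+2z_1\Big).$$

If $|z_1|\ge\frac12$, then $|w_2|\ge\frac12$. Otherwise $|w_1|\ge\frac1{4\lambda}$.

If it keeps the second coordinate, then $|z_1|\le|z_2|$ and

$$w=\Big(z_1-\frac1{2\lambda}+\frac{z_2}{32\lambda^2},\ \frac{z_2}{2\lambda}\Big).$$

If $|z_2|\ge\frac1{8\lambda}$, then $|w_2|\ge\frac1{16\lambda^2}$. Otherwise $|w_1|\ge\frac1{4\lambda}$.

Thus $\|w\|\ge1/(16\lambda^2)$ at every step, and $v_t$ stays away from zero.

Suppose that the mask were eventually constant. The recursion would then be affine and triangular, and $\sum\eta_t=\infty$ would force convergence. The limit would be $(1,-2)$ for the first mask and $(1/(2\lambda),0)$ for the second. In both cases the pruned coordinate has the larger magnitude, a contradiction. ∎

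**Proof of Theorem 4.** We view the iteration as a conditional gradient method over distributions, with gradient averaging as in [28]. Put

$$\varepsilon_t=\lambda(\bar x_t-z_t)-\nabla f(\bar x_t),$$

so that $\varepsilon_0=-v_0$. Since $\nabla f$ is affine, $\varepsilon_{t+1}=(1-\eta)\varepsilon_t+\eta\xi_t$. Therefore

$$\mathbb E\|\varepsilon_t\|\le(1-\eta)^t\|v_0\|+\varsigma\sqrt\eta. \tag{16}$$

Let

$$\ell_t(x)=\mathcal R(x)+\langle\nabla f(\bar x_t),x-\bar x_t\rangle+\tfrac\lambda2\|x-\bar x_t\|^2.$$

Step 1 of the algorithm says that $x_t$ minimizes $\ell_t+\langle\varepsilon_t,\cdot\rangle$. Hence $\ell_t(x_t)\le\min\ell_t+D\|\varepsilon_t\|$.

Define distributions by $\nu_0=\delta_{x_0}$ and $\nu_{t+1}=(1-\eta)\nu_t+\eta\delta_{x_t}$. The mean of $\nu_t$ is $\bar x_t$, so

$$P_t:=\mathbb E_{X\sim\nu_t}\big[\mathcal R(X)+\tfrac\lambda2\|X-\bar x_t\|^2\big]\ge\mathcal R_\lambda(\bar x_t).$$

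The formula for the variance of a mixture gives

$$P_{t+1}=(1-\eta)P_t+\eta\mathcal R(x_t)+\tfrac\lambda2\eta(1-\eta)\|x_t-\bar x_t\|^2.$$

Put $U_t=f(\bar x_t)+P_t$. Smoothness and $\|x_t-\bar x_t\|\le D$ yield

$$
\begin{aligned}
U_{t+1}&\le U_t+\eta\big(\ell_t(x_t)-P_t\big)+\tfrac12\eta^2LD^2\\
&\le U_t-\eta\operatorname{gap}(\bar x_t)+\eta D\|\varepsilon_t\|+\tfrac12\eta^2LD^2.
\end{aligned}
$$

Sum over $t<T$ and take expectations. The claim follows from (16), $U_0=F(x_0)$ and $U_T\ge\inf(f+\mathcal R_\lambda)$. ∎
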